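# Exact post-selection confidence intervals of bounded length for independent normal winners and the full-rank lasso

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Exact confidence intervals of bounded length in the normal model
3. Post-selection inference with the lasso
4. Conclusion

References; Appendix A Abstract

# 1 Introduction

When the data decide which parameter is reported, the usual confidence interval can lose its nominal coverage probability. The two main repairs have opposite drawbacks. The length of the PoSI-intervals of Berk et al. (2013) is a fixed multiple of the standard error, but these intervals are conservative. The intervals of Lee et al. (2016) condition on the outcome of the selection and have exact coverage probability, but they can be very long.

Kivaranovic (2017) showed that the interval which conditions on the lasso model and its signs has infinite expected length, and suggested conditioning on a larger set. Theorem 3.26 of that thesis asserts that conditioning on the model alone gives finite expected length. The truncation sets used there omit the constraints from the unselected variables, however, and Kivaranovic and Leeb (2021) found that the expected length is typically infinite in this case too. No other construction helps at this level of conditioning. For the mean of the largest of several independent normal observations, the "winner", every interval that is exact given the winner's index has infinite expected length (Hoff and Tokdar (2025)). Ota (2026) proves the corresponding result for the lasso with a Gaussian design.

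The known ways to obtain finite expected length all give something up. Data carving and randomization change the selection procedure (Fithian et al. (2017), Tian and Taylor (2018), Kivaranovic and Leeb (2024)). Liu et al. (2018) condition only on the selection of one variable, but for this purpose they replace the target by the full-model coefficient. The hybrid intervals of Andrews et al. (2024) and McCloskey (2024) and the conservative intervals of Ota (2026) are not exact. For the winner, the only exception known to us is the larger of two exchangeable observations, where a symmetry makes the unadjusted interval exact (Benjamini et al. (2019)).

This leaves a basic question: is infinite expected length the price of conditioning on the selected target, or the price of exactness itself? The impossibility results rest on the completeness of a sufficient statistic for the nuisance parameter. That argument does not apply when the target varies over the conditioning event.

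This paper shows that exact intervals can even have bounded length, without changing the selection procedure or the target and without randomization. The data are normal with known variances throughout, and the confidence level is arbitrary.

- For the winner among any number of independent observations, there is an equal-tailed interval of bounded length whose unconditional coverage probability equals the nominal level for every mean vector. There is also an unconditionally median-unbiased estimator with bounded mean squared error (Theorem 2.8).
- For the lasso with a fixed tuning parameter and any regression matrix of full column rank, there is an equal-tailed interval of bounded length for a coefficient in the selected model that is exact given that its variable is selected (Theorem 3.1).

Neither result is an instance of a universal principle. After a one-sided pretest, every unconditionally exact interval can have infinite expected length, although conservative intervals of fixed length exist (Proposition 2.2). The rank condition for the lasso cannot be dropped either (Proposition 3.2). The positive results are existence theorems, and we do not claim that the bounds on the length are small.

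The construction has two steps. Long intervals arise in a thin layer along the boundary of each selection event, and we first give up the coverage probability that belongs to this layer. This bounds the length but leaves a deficit that depends on the unknown mean. We then restore the deficit exactly, using the interiors of the selection events. This is possible because conditional coverage probabilities can be prescribed as functions of the target, including normal densities shifted by an imaginary multiple of the target direction. For the winner, the second step needs a new inequality for plurisubharmonic functions. Exact procedures that are not conditionally exact have a classical counterpart in similar tests without Neyman structure; see Wijsman (1958) and, for the use of complex analysis, Linnik (1968).

Section 2 develops the construction for polyhedral selection rules and applies it to the winner. Section 3 treats the lasso, and Section 4 concludes.

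# 2 Exact confidence intervals of bounded length in the normal model

## 2.1 Selection rules and exact coverage probability

Let $Y\sim N(\mu,I_n)$ with $\mu\in\mathbb R^n$ unknown. A *selection rule* consists of unit vectors $\eta_1,\dots,\eta_K$ and disjoint non-empty sets $E_1,\dots,E_K$, each a finite union of open polyhedra $\{Ay<b\}$. Set $E=\bigcup_kE_k$ and $\theta_k=\eta_k'\mu$. If $Y\in E_k$, we set $\hat k=k$, and the coverage target is $\theta_{\hat k}$. For $z\perp\eta_k$, the truncation set

$$S_k(z)=\{x\in\mathbb R: z+x\eta_k\in E_k\}$$

is a finite, possibly empty, union of open intervals. Fix $\alpha\in(0,1)$.

**Definition 2.1.** *Borel functions $B_q:E\to\mathbb R$, $q\in[\alpha/2,1-\alpha/2]$, are called exact confidence bounds if they are non-increasing in $q$ and*

$$\mathbb P_\mu(B_q(Y)<\theta_{\hat k}\mid Y\in E)=\mathbb P_\mu(B_q(Y)\le\theta_{\hat k}\mid Y\in E)=q\quad\text{for all }\mu\text{ and }q.\tag{2.1}$$

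We write $L=B_{1-\alpha/2}$ and $U=B_{\alpha/2}$. Given $Y\in E$, the interval $[L,U]$ misses the target on each side with probability exactly $\alpha/2$, and $B_{1/2}$ is median-unbiased. If $E$ has full measure, these statements are unconditional.

The bounds of Lee et al. (2016) satisfy (2.1) given each $E_k$ separately. Definition 2.1 asks for less, but the next result shows that this need not help. Its proof is postponed to Section 2.6.

**Proposition 2.2.** *Let $n=2$, $E_1=\{y_2<0\}$, $E_2=\{y_2>0\}$, $\eta_1=(1,0)'$ and $\eta_2=(\sqrt{1-\rho^2},\rho)'$ with $0<|\rho|\le1$. Every confidence interval that covers $\theta_{\hat k}$ with probability exactly $1-\alpha$ for all $\mu$ has infinite expected length for all $\mu$.*

## 2.2 Confidence bounds in the truncated normal case

Let $\phi$ and $\Phi$ be the standard normal p.d.f. and c.d.f. We regard $\phi$ as an entire function, so that $|\phi(s+i\tau)|=e^{\tau^2/2}\phi(s)$. Let $X\sim N(\theta,1)$, and let $S$ be a non-empty finite union of disjoint open intervals. For $r>0$ set

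$$S^{(r)}=\{t:[t-r,t+r]\subseteq S\}.$$

Fix $\epsilon\in(0,1]$. Let $S^-$ consist of the points of $S\setminus S^{(\epsilon)}$ that are closer to the left than to the right endpoint of their interval. Let $S^+$ be the rest of $S\setminus S^{(\epsilon)}$. For bounded Borel functions $g^\pm:\mathbb R^2\to\mathbb C$, define

$$G^\pm(\theta)=\operatorname{Re}\int_{S^{(2)}}\int_{\mathbb R}\phi(s+i\tau-\theta)\,g^\pm(s,\tau)\,e^{-2\tau^2}\,d\tau\,ds,\tag{2.2}$$

$$c_q(\theta)=q\,\mathbb P_\theta(X\in S^{(\epsilon)})+\mathbb P_\theta(X\in S^+)+qG^-(\theta)-(1-q)G^+(\theta).\tag{2.3}$$

Our confidence bounds are the solutions in $\theta$ of

$$\mathbb P_\theta(X\in S,\ X\le x)=c_q(\theta).\tag{2.4}$$

The usual truncated normal bounds have $q\,\mathbb P_\theta(X\in S)$ on the right-hand side.

**Lemma 2.3.** *Suppose that $|g^\pm|\le\alpha/200$. For every $x\in S$ and $q\in[\alpha/2,1-\alpha/2]$, equation (2.4) has a unique solution $B_q(x)$, which is non-increasing in $q$. Moreover:*

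*(i) For all $\theta$,*

$$\mathbb P_\theta(X\in S,\,B_q(X)<\theta)=\mathbb P_\theta(X\in S,\,B_q(X)\le\theta)=c_q(\theta).\tag{2.5}$$

*(ii) $B_{\alpha/2}(x)-B_{1-\alpha/2}(x)\le32/(\alpha\epsilon)$ for all $x\in S$.*

*(iii) If $S=(a,\infty)$ with $a\in\mathbb R$, then $|B_q(x)-x|\le C+\frac2\epsilon\log^+\frac1{x-a}$, where $C$ depends only on $\alpha$ and $\epsilon$.*

The proof is given in Section 2.7. Note that the bound in (ii) does not depend on $S$.

## 2.3 A sufficient condition for bounded length

We return to a selection rule and set

$$E_k^{(r)}=\{y:y+t\eta_k\in E_k\text{ for all }|t|\le r\},\qquad D_\epsilon=\bigcup_k\big(E_k\setminus E_k^{(\epsilon)}\big).$$

For $w\in\mathbb C^n$ let $\phi_n(w)=\prod_l\phi(w_l)$. Let $\mathcal G$ be the complex linear span of the entire functions $\phi_n(\cdot-\mu)$, $\mu\in\mathbb R^n$. For $\Psi\in\mathcal G$, the quantity

$$\|\Psi\|=\sum_k\int_{E_k^{(2)}}\int_{\mathbb R}|\Psi(y+i\tau\eta_k)|\,e^{-2\tau^2}\,d\tau\,dy\tag{2.6}$$

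is finite.

**Theorem 2.4.** *Suppose that, for some $\epsilon\in(0,1]$ and $\kappa\le\alpha/200$,*

$$\int_{D_\epsilon}|\Psi(y)|\,dy\le\kappa\|\Psi\|\quad\text{for all }\Psi\in\mathcal G.\tag{2.7}$$

*Then there are exact confidence bounds with $U-L\le32/(\alpha\epsilon)$ everywhere on $E$.*

*Proof.* Split $D_\epsilon$ into the Borel sets $D^\pm=\bigcup_k\{z+x\eta_k:z\perp\eta_k,\ x\in S_k(z)^\pm\}$. The right-hand side of (2.6) is an $L^1$-norm, and by (2.7) the functionals $\Psi\mapsto\int_{D^\pm}\Psi$ have norm at most $\kappa$ with respect to it. The Hahn–Banach theorem gives Borel functions $g_k^\pm$ with $|g_k^\pm|\le\kappa$ such that, for all $\Psi\in\mathcal G$,

$$\int_{D^\pm}\Psi=\sum_k\int_{E_k^{(2)}}\int_{\mathbb R}\Psi(y+i\tau\eta_k)\,g_k^\pm(y,\tau)\,e^{-2\tau^2}\,d\tau\,dy.\tag{2.8}$$

For each $k$ and $z\perp\eta_k$, apply Lemma 2.3 to $S_k(z)$ and $g^\pm(s,\tau)=g_k^\pm(z+s\eta_k,\tau)$. Denote the functions (2.2) by $G^\pm_{k,z}$; they vanish if $S_k(z)$ is empty. For $x\in S_k(z)$, let $B_q(z+x\eta_k)$ be the solution of (2.4). It is a Borel function, because the proof of the lemma shows that $B_q\le\theta$ exactly if the left-hand side of (2.4) is at most the right-hand side. The bound on the length is part (ii) of the lemma.

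The vector $Z_k=Y-\eta_k\eta_k'Y$ is independent of $\eta_k'Y\sim N(\theta_k,1)$. For $\zeta\in\mathbb C$, the number $\phi_n(z+\zeta\eta_k-\mu)$ is the product of $\phi(\zeta-\theta_k)$ and the p.d.f. of $Z_k$ at $z$. Taking real parts in (2.8) with $\Psi=\phi_n(\cdot-\mu)$ therefore gives

$$\mathbb P_\mu(Y\in D^\pm)=\sum_k\mathbb E_\mu\,G^\pm_{k,Z_k}(\theta_k).$$

Now apply (2.5) conditionally on $Z_k$, take expectations and sum over $k$:

$$\begin{aligned}\mathbb P_\mu(Y\in E,\,B_q(Y)\le\theta_{\hat k})&=q\,\mathbb P_\mu(Y\in E\setminus D_\epsilon)+\mathbb P_\mu(Y\in D^+)\\&\quad+q\,\mathbb P_\mu(Y\in D^-)-(1-q)\mathbb P_\mu(Y\in D^+)\\&=q\,\mathbb P_\mu(Y\in E).\end{aligned}$$

The same calculation applies to the strict inequality. $\square$

**Remark 2.5.** Section 2.7 shows that $|G^\pm(\theta)|\le8\kappa\,\mathbb P_\theta(X\in S)$. Hence

$$\big|\mathbb P_\mu(B_q(Y)\le\theta_k\mid Y\in E_k)-q\big|\le\mathbb P_\mu(Y\in D_\epsilon\mid Y\in E_k)+8\kappa.$$

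In both applications below, $\kappa$ is a constant multiple of $\epsilon$. For each fixed $\mu$, the coverage probability given $E_k$ then tends to $1-\alpha$ as $\epsilon\to0$.

## 2.4 Bounded length when one truncation set is unbounded

The simplest case is the one in which a single selection event can restore the whole deficit.

**Theorem 2.6.** *Suppose that*

*(i) the Lebesgue measure of $\mathbb R\setminus S_1(z)$ is bounded by a constant for almost all $z\perp\eta_1$;*

*(ii) whenever $a'y<b$ is one of the inequalities that describe some $E_k$ and $a'\eta_k\ne0$, then $a'\eta_1\ne0$.*

*Then there are exact confidence bounds for which $U-L$ is bounded.*

*Proof.* The number of intervals in $S_1(z)$ is bounded. By (i), there is thus a constant $R$ such that $\mathbb R\setminus S_1(z)^{(2)}$ has measure at most $R-2$ for almost all $z$. Fix such a $z$, a real $t$ and $\Psi\in\mathcal G$, and set $F(\zeta)=\Psi(z+\zeta\eta_1)$.

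Let $s_-\in[t-R,t-1]$ and $s_+\in[t+1,t+R]$. We apply Cauchy's formula to $F(\zeta)e^{2(\zeta-t)^2}$ on the strip $s_-\le\operatorname{Re}\zeta\le s_+$. This is allowed because $|F(s+i\tau)|=O(e^{\tau^2/2})$, and it gives

$$|F(t)|\le e^{2R^2}\int_{\mathbb R}\big(|F(s_-+i\tau)|+|F(s_++i\tau)|\big)e^{-2\tau^2}d\tau.$$

The ranges of $s_-$ and $s_+$ each meet $S_1(z)^{(2)}$ in a set of measure at least 1. Averaging over these two sets yields

$$|F(t)|\le e^{2R^2}\int_{S_1(z)^{(2)}}\int_{\mathbb R}|F(s+i\tau)|\,e^{-2\tau^2}d\tau\,ds.\tag{2.9}$$

Every point of $E_k\setminus E_k^{(\epsilon)}$ lies within distance $\epsilon$ of one of the finitely many bounding hyperplanes $\{a'y=b\}$ with $a'\eta_k\ne0$. By (ii), every line in direction $\eta_1$ therefore meets $D_\epsilon$ in a set of measure at most $C\epsilon$, for a constant $C$. Integrating (2.9) over this set and then over $z$ gives (2.7) with $\kappa=Ce^{2R^2}\epsilon$. For small $\epsilon$, Theorem 2.4 applies. $\square$

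## 2.5 Bounded length for the mean of the winner

Consider $n\ge2$ independent normal observations with known standard deviations $\sigma_k>0$, written as $\sigma_kY_k$. The mean of the largest observation is $\sigma_{\hat k}\mu_{\hat k}$. Up to the known factor $\sigma_{\hat k}$, it is the target of the selection rule

$$E_k=\{y:\sigma_ky_k>\sigma_ly_l\text{ for all }l\ne k\},\qquad\eta_k=e_k,$$

where $e_k$ is the $k$th standard basis vector. Every truncation set is now a half-line, so Theorem 2.6 does not apply. The following lemma, proved in Section 2.8, shows that the $n$ selection events can restore the deficit jointly.

**Lemma 2.7.** *For this selection rule, (2.7) holds for all $\epsilon\in(0,1]$ with $\kappa=C\epsilon$, where $C$ depends only on $n$ and $\sigma_1,\dots,\sigma_n$.*

**Theorem 2.8.** *For every $n\ge2$, all $\sigma_1,\dots,\sigma_n>0$ and every $\alpha\in(0,1)$, there are exact confidence bounds for the winner such that $U-L$ is bounded. In particular,*

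$$\mathbb P_\mu(\mu_{\hat k}<L(Y))=\mathbb P_\mu(\mu_{\hat k}>U(Y))=\frac\alpha2\quad\text{for all }\mu\in\mathbb R^n.$$

*Further, $\sup_\mu\mathbb E_\mu|B_q(Y)-\mu_{\hat k}|^r<\infty$ for all $q\in[\alpha/2,1-\alpha/2]$ and all $r>0$.*

*Proof.* The first statement follows from Lemma 2.7 and Theorem 2.4. By Lemma 2.3 (iii),

$$|B_q(Y)-\mu_{\hat k}|\le\max_k|Y_k-\mu_k|+C+\frac2\epsilon\sum_{k\ne l}\log^+\frac1{|Y_k-\sigma_lY_l/\sigma_k|}.$$

Each difference in the last sum has a p.d.f. bounded by 1. All moments of the right-hand side are therefore bounded in $\mu$. $\square$

Thus $B_{1/2}$ is median-unbiased and has bounded mean squared error. In contrast, the usual conditionally median-unbiased estimator has infinite mean absolute error, as follows from Lemma 2.6 of Kivaranovic (2017).

## 2.6 Proof of Proposition 2.2

Here and in Section 2.8 we use the Phragmén–Lindelöf principle in the following form (Ransford (1995), Section 2.3). If $f$ is subharmonic near a closed strip, or near a closed sector of opening less than $\pi/2$, if $f(\zeta)\le C(1+|\zeta|^2)$, and if $f\le0$ on the boundary, then $f\le0$ inside.

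*Proof of Proposition 2.2.* Let $I(Y)$ be the interval. We first show that it is exact given $E_1$, by an argument of the type used by Hardy (1933). Fix $\mu_1$ and set

$$h(t)=\mathbb P_\mu\big(\mu_1\in I(Y_1,t)\big)-(1-\alpha),\qquad\Lambda(\zeta)=\int_{-\infty}^0e^{\zeta t}h(t)\phi(t)\,dt.$$

The function $\Lambda$ is entire, $|\Lambda(\zeta)|\le e^{(\operatorname{Re}\zeta)^2/2}$, and $|\Lambda|\le1$ on the right half-plane. The number $e^{-\mu_2^2/2}\Lambda(\mu_2)$ is the excess coverage probability contributed by $E_1$. By exactness it is cancelled on $E_2$, so that $|\Lambda(\mu_2)|\le e^{\mu_2^2/2}\Phi(\mu_2)$. On the negative real axis, $|\Lambda|$ is therefore at most 1 and tends to 0 at $-\infty$.

Let $\delta>0$. In the second quadrant, the function $\log|\Lambda(\zeta)|+\frac\delta2\operatorname{Re}\zeta\operatorname{Im}\zeta$ is subharmonic. It is non-positive on both axes and on the ray $-\operatorname{Re}\zeta=\delta\operatorname{Im}\zeta$, and hence on the two sectors between them. Letting $\delta\to0$ and using conjugation gives $|\Lambda|\le1$ on $\mathbb C$. Thus $\Lambda=0$. The interval is exact given $E_1$, and consequently also given $E_2$.

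The rest is an argument of Pratt (1961). For $\mu=(0,-t)'$ with $t\ge1$, the target on $E_2$ is $-\rho t$, and the p.d.f. of $Y$ given $E_2$ is at most $\phi(t)/\Phi(-t)\le2t$. These conditional distributions are tight, so some bounded rectangle $Q\subset E_2$ has probability at least $(1+\alpha)/2$ under all of them. Hence $\{y\in Q:-\rho t\in I(y)\}$ has Lebesgue measure at least $(1-\alpha)/(4t)$. Integrating over $t\ge1$ shows that the length of $I(y)$ has infinite integral over $Q$. Every normal p.d.f. is bounded away from 0 on $Q$, and the claim follows. $\square$

## 2.7 Proof of Lemma 2.3

Fix $x\in S$ and set $\rho(w)=\phi(w-\theta)/\phi(x-\theta)$, so that $\partial\rho(w)/\partial\theta=(w-x)\rho(w)$. Define $H^\pm(\theta)=G^\pm(\theta)/\phi(x-\theta)$ and

$$\begin{aligned}N(\theta)&=\int_{S^{(\epsilon)}}\rho(t)\,dt,\\J(\theta)&=\int_{S^{(\epsilon)}}|t-x|\rho(t)\,dt+\int_{S^-}(x-t)^+\rho(t)\,dt+\int_{S^+}(t-x)^+\rho(t)\,dt.\end{aligned}\tag{2.10}$$

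**Lemma 2.9.** *If $|g^\pm|\le\alpha/200$, then $N\le4J/\epsilon$, $|H^\pm|\le\alpha N/4$ and $|(H^\pm)'|\le\alpha J/4$.*

*Proof.* The points $t\in S^{(\epsilon)}$ with $|t-x|\ge\epsilon/2$ contribute at most $2J/\epsilon$ to $N$. For the other points we use

$$\rho(t-\epsilon)+\rho(t+\epsilon)\ge2e^{-\epsilon^2/2}\rho(t)\ge\rho(t).$$

Here $t-\epsilon$ lies in $S^{(\epsilon)}\cup S^-$ and below $x-\epsilon/2$, while $t+\epsilon$ lies in $S^{(\epsilon)}\cup S^+$ and above $x+\epsilon/2$. These points thus also contribute at most $2J/\epsilon$.

Now let $s\in S^{(2)}$, so that $[s-1,s+1]\subseteq S^{(\epsilon)}$. Let $I$ be the half of this interval that points from $s$ towards $\theta$. On $I$ we have $\rho(t)\ge e^{-1/2}\rho(s)$. Also,

$$\int_I|t-x|\,dt\ge\max\big(\tfrac14,|s-x|-\tfrac12\big)\ge\tfrac17(1+|s-x|).$$

For $w=s+i\tau$ we have $|\rho(w)|=e^{\tau^2/2}\rho(s)$ and $|w-x|\le(1+|s-x|)e^{\tau^2/2}$. Therefore

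$$|\rho(w)|\le2e^{\tau^2}\int_{s-1}^{s+1}\rho(t)\,dt,\qquad|(w-x)\rho(w)|\le12e^{\tau^2}\int_{s-1}^{s+1}|t-x|\rho(t)\,dt.\tag{2.11}$$

If $|g^\pm|\le\kappa$, integration over $s$ and $\tau$ gives $|H^\pm|\le4\sqrt\pi\,\kappa N$ and $|(H^\pm)'|\le24\sqrt\pi\,\kappa J$. Since $24\sqrt\pi<50$, the result follows. $\square$

*Proof of Lemma 2.3.* Let $T_q(\theta)$ be the left-hand side of (2.4) minus the right-hand side, divided by $\phi(x-\theta)$:

$$T_q=\int_S\big(\mathbb 1\{t\le x\}-q\mathbb 1_{S^{(\epsilon)}}(t)-\mathbb 1_{S^+}(t)\big)\rho(t)\,dt-qH^-+(1-q)H^+.$$

The derivative of the integral is at most $-\alpha J/2$, because $q$ and $1-q$ are at least $\alpha/2$. By Lemma 2.9,

$$T_q'\le-\frac\alpha4J\le-\frac{\alpha\epsilon}{16}N.\tag{2.12}$$

The weight in the definition of $J$ is positive on an interval to the left of $x$ and on an interval to the right of $x$. Hence $J>0$ and $J(\theta)\to\infty$ as $\theta\to\pm\infty$. Thus $T_q$ decreases strictly from $+\infty$ to $-\infty$ and has a unique zero $B_q(x)$. For $q<\tilde q$,

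$$0\le T_q-T_{\tilde q}=(\tilde q-q)(N+H^-+H^+)\le2N,$$

so $B_q(x)$ is non-increasing in $q$.

Proof of Part (i): Lemma 2.9 gives

$$\frac\alpha4\,\mathbb P_\theta(X\in S^{(\epsilon)})\le c_q(\theta)-\mathbb P_\theta(X\in S^+)\le\Big(1-\frac\alpha4\Big)\mathbb P_\theta(X\in S^{(\epsilon)}).\tag{2.13}$$

In particular $c_q(\theta)/\mathbb P_\theta(X\in S)\in[0,1]$. Now $B_q(x)\le\theta$ holds exactly if the truncated normal c.d.f. at $x$ is at most this ratio, and likewise with strict inequalities. The probability integral transformation yields (2.5).

Proof of Part (ii): If $S^{(\epsilon)}$ is empty, then $T_q$ does not depend on $q$ and the length is 0. Otherwise $N>0$. Write $L=B_{1-\alpha/2}(x)$ and $U=B_{\alpha/2}(x)$. For every $\theta\in[L,U]$, (2.12) gives

$$2N(\theta)\ge T_{\alpha/2}(\theta)-T_{1-\alpha/2}(\theta)=-\int_\theta^UT_{\alpha/2}'-\int_L^\theta T_{1-\alpha/2}'\ge\frac{\alpha\epsilon}{16}\int_L^UN.$$

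Integrating over $\theta\in[L,U]$ shows that $U-L\le32/(\alpha\epsilon)$.

Proof of Part (iii): Here $S^+$ is empty and $S^{(\epsilon)}=(a+\epsilon,\infty)$. At $\theta=x+R$, the left-hand side of (2.4) is at most $\Phi(-R)$, and by (2.13) the right-hand side is at least $\frac\alpha4\Phi(R-1)$. Thus $B_q(x)\le x+R$ for some $R$ depending only on $\alpha$.

Next let $\theta=x-R$ with $R\ge1$, and set $d=x-a$. If $d\ge\epsilon/2$, choose $R$ such that $\Phi(-R)<\frac\alpha4\Phi(\epsilon/2-R)$. Then the left-hand side exceeds $(1-\alpha/4)\mathbb P_\theta(X\in S)\ge c_q(\theta)$. If $d<\epsilon/2$, the left-hand side is at least $d\phi(R)$, while

$$c_q(\theta)\le\Phi(-R-\epsilon/2)\le\phi(R)e^{-\epsilon R/2}.$$

In this case we take $R=1+(2/\epsilon)\log(1/d)$. In both cases $B_q(x)\ge x-R$. $\square$

## 2.8 Proof of Lemma 2.7

A continuous function $u:\mathbb C^n\to\mathbb R$ is plurisubharmonic if it is subharmonic on every complex line. It is then subharmonic along every holomorphic curve. Let $\mathcal P_n$ be the class of such functions for which $\sup_wu(w)/(1+|w|^2)<\infty$. Set

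$$\mathcal X_n=\bigcup_{k=1}^n\{w\in\mathbb C^n:\ w_l\in\mathbb R\text{ and }\operatorname{Re}w_k\ge w_l+1\text{ for all }l\ne k\}.\tag{2.14}$$

At a point of $\mathcal X_n$ there is a clear winner, and only the winner may be non-real. We write $\mathbf 1$ for a vector of ones. In the next two proofs, $c$ denotes constants that depend only on $n$.

**Lemma 2.10.** *There is a constant $C_n$ such that every $u\in\mathcal P_n$ with $u(w)\le1+|w|^2$ on $\mathcal X_n$ satisfies $u(w)\le C_n(1+|w|^2)$ on $\mathbb C^n$.*

On a coordinate line, the lemma leads to a quadrant, which is exactly the angle at which the Phragmén–Lindelöf principle fails for quadratic growth. The proof tilts the line by an amount $\delta$. This reduces the angle by $\delta$ at a cost of order $\delta^2$.

*Proof.* We use induction on $n$. The case $n=1$ is trivial because $\mathcal X_1=\mathbb C$. Let $n\ge2$ and suppose that the claim fails. Then there is a sequence of functions $u$ satisfying the assumptions with

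$$\Gamma=\sup_w\frac{u(w)}{1+|w|^2}\to\infty.$$

We suppress the index of the sequence and assume that $\Gamma$ is large.

*Step 1: Reduction to one non-real coordinate.* This step is a simple form of the cross theorem (see Siciak (1969)). Suppose that $u(w)\le B(1+|w|^2)$, with $B>0$, whenever at most one coordinate of $w$ is non-real. The function

$$g(\nu)=\sup_{x\in\mathbb R^n}\big[u(x+i\nu)-B(|x|^2-|\nu|^2)\big]\in(-\infty,\infty]$$

is convex. To see this, note that $|x|^2-|\nu|^2=\operatorname{Re}\sum_lw_l^2$. One can therefore apply the Phragmén–Lindelöf principle on the strips $\{x+i\nu_0+\zeta(\nu_1-\nu_0):0\le\operatorname{Im}\zeta\le1\}$, after subtracting an affine function of $\operatorname{Im}\zeta$.

We have $g(te_k)\le B(1+2t^2)$, and $\nu$ is the average of the vectors $n\nu_ke_k$. Hence $g(\nu)\le B(1+2n|\nu|^2)$, which gives $\Gamma\le2nB$. The supposition thus fails for $B=\Gamma/(3n)$. After a permutation of the coordinates, there is a point $w^*=(w_1^*,v)$ with $v\in\mathbb R^{n-1}$ such that

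$$u(w^*)\ge\frac{\Gamma R^2}{6n},\qquad R=1+|w^*|.$$

*Step 2: Use of the induction hypothesis.* Let $r\ge0$ and $\xi\in\mathcal X_{n-1}$. If $|\xi|\le r-1$, then $(-r,\xi)\in\mathcal X_n$ and $u(-r,\xi)\le r^2+1+|\xi|^2$. Otherwise $r^2\le2+2|\xi|^2$ and $u(-r,\xi)\le3\Gamma(1+|\xi|^2)$. The induction hypothesis therefore applies to $(u(-r,\cdot)-r^2)/(3\Gamma)$, so that

$$u(-r,\xi)\le r^2+c\,\Gamma(1+|\xi|^2)\quad\text{for all }r\ge0,\ \xi\in\mathbb C^{n-1}.\tag{2.15}$$

*Step 3: The tilted line.* For complex $\zeta$ and $\delta$, define

$$f(\zeta,\delta)=\frac{u\big(R+Re^{i\delta}\zeta,\ v+2iR\delta\zeta\mathbf 1\big)}{\Gamma R^2}.\tag{2.16}$$

This function is subharmonic in each argument, and $f(\zeta,\delta)\le c(1+|\zeta|^2)$ for $|\delta|\le1$. For real $\delta\in(0,1]$, consider the sector $\pi/2\le\arg\zeta\le\pi-\delta$.

On the edge $\zeta=ir$, the first coordinate in (2.16) has real part $R-Rr\sin\delta$. The other coordinates are real and at most $R-1-2R\delta r$. The point thus lies in $\mathcal X_n$, and $f\le c(1+r^2)/\Gamma$.

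On the edge $\zeta=-re^{-i\delta}$, the first coordinate is $R(1-r)$. For $r\ge1$, (2.15) gives $f\le r^2/\Gamma+c(1+\delta^2r^2)$. For $r\le1$ we have $f\le c$.

Hence $f\le c+c(\Gamma^{-1}+\delta^2)|\zeta|^2$ on both edges. If $\varphi$ is the angle of the bisector, the harmonic function $\operatorname{Re}(e^{-2i\varphi}\zeta^2)/\sin\delta$ equals $|\zeta|^2$ on both edges. The opening is less than $\pi/2$, so throughout the sector

$$f(\zeta,\delta)\le c+c\,\frac{\Gamma^{-1}+\delta^2}{\sin\delta}\,|\zeta|^2.\tag{2.17}$$

*Step 4: Removal of the tilt.* Fix $\zeta$ in the open second quadrant. For large $\Gamma$, (2.17) gives

$$f(\zeta,\delta)\le c+c\,\Gamma^{-1/4}|\zeta|^2\quad\text{for all }\delta\in[\Gamma^{-1/2},\Gamma^{-1/4}].$$

Consider $f(\zeta,\cdot)$ on the disc $|\delta|<\Gamma^{-1/4}$, slit along this segment. The distance from 0 to the slit, relative to the radius, tends to 0. The harmonic measure at 0 of the circle therefore tends to 0 (Beurling's estimate; see Ransford (1995), Section 4.5). On the circle, $f\le c(1+|\zeta|^2)$. It follows that

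$$\limsup f(\zeta,0)\le c,$$

where $c$ does not depend on $\zeta$. Applying the same argument to $w\mapsto u(\bar w)$ gives this bound in the open third quadrant.

*Step 5: Contradiction.* For $\operatorname{Re}\zeta\ge0$, the point $(R+R\zeta,v)$ lies in $\mathcal X_n$, so $f(\zeta,0)\le c(1+|\zeta|^2)/\Gamma$. The point $\zeta^*=(w_1^*-R)/R$ satisfies $|\zeta^*|\le2$, $\operatorname{Re}\zeta^*<0$ and $f(\zeta^*,0)\ge1/(6n)$.

Fix $\varrho\ge4$ and consider the half-disc $\{|\zeta|<\varrho,\ \operatorname{Re}\zeta<0\}$. On its arc, the harmonic measure at $\zeta^*$ has density at most $c/\varrho$ with respect to the angle. Indeed, this density is the difference of the Poisson kernels of the full disc at $\zeta^*$ and at $-\bar\zeta^*$. The positive part of $f(\cdot,0)$ tends to 0 uniformly on the diameter and is uniformly bounded on the arc. By Step 4 and Fatou's lemma,

$$\frac1{6n}\le\limsup f(\zeta^*,0)\le\frac c\varrho.$$

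This is false for large $\varrho$. $\square$

To bound the length everywhere, we need an estimate that does not deteriorate when the observations are far apart.

**Lemma 2.11.** *Let $y\in\mathbb R^n$ with $y_k=\max_ly_l$. If $u\in\mathcal P_n$ and $u(w)\le1+|w-y|^2$ on $\mathcal X_n$, then $u(y+\zeta e_k)\le c(1+|\zeta|^2)$ for all $\zeta\in\mathbb C$, where $c$ depends only on $n$.*

*Proof.* The set $\mathcal X_n$ is invariant under permutations and under real translations along $\mathbf 1$. We may thus assume that $k=1$ and $0=y_1\ge\dots\ge y_n$. For $\xi\in\mathbb C^m$ set $u_m(\xi)=u(\xi,y_{m+1},\dots,y_n)$. We show by downward induction on $m$ that

$$u_m(\xi)\le c(1+y_m^2+|\xi|^2)\quad\text{for all }\xi\in\mathbb C^m.$$

The case $m=1$ is the claim. It suffices to prove the bound for $\xi\in\mathcal X_m$, since Lemma 2.10 can then be applied to $u_m/c-y_m^2$.

If $m=n$, or if $|\xi|\le|y_{m+1}|-1$, then $(\xi,y_{m+1},\dots,y_n)\in\mathcal X_n$ and $u_m(\xi)\le1+2my_m^2+2|\xi|^2$. Otherwise $|y_{m+1}|<1+|\xi|$, and the bound for $m+1$ gives $u_m(\xi)=u_{m+1}(\xi,y_{m+1})\le c(1+|\xi|^2)$. $\square$

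*Proof of Lemma 2.7.* Constants $C$ now depend on $n$ and $\sigma_1,\dots,\sigma_n$. Choose $r\in(0,1]$ such that $y+e_k+h\in E_k$ for every $k$, every $y$ in the closure of $E_k$ and every real $h$ with $|h|\le r$. Let $\Delta$ be the diagonal matrix with entries $\sigma_k/(4\max_l\sigma_l)$, and set $\mathcal X^*=\Delta^{-1}\mathcal X_n$. For non-zero $\Psi\in\mathcal G$, define

$$\tilde\Psi(w)=\int_{h\in\mathbb R^n,\,|h|\le r}|\Psi(w+h)|\,dh,\qquad m(y)=\sup_{w\in\mathcal X^*}\tilde\Psi(w)e^{-4|w-y|^2}\in(0,\infty).$$

The function $\tilde\Psi$ is continuous. It is the supremum of the moduli of the entire functions $\int_{|h|\le r}\chi(h)\Psi(w+h)\,dh$ over $|\chi|\le1$. Hence $u=\log^+(\tilde\Psi/m(y))$ belongs to $\mathcal P_n$, and $u(w)\le4|w-y|^2$ on $\mathcal X^*$. For $y\in E_k$, we apply Lemma 2.11 to $u(\Delta^{-1}\cdot)/C$ at the point $\Delta y$ and obtain

$$\tilde\Psi(y+\zeta e_k)\le C\,m(y)\quad\text{for all }y\in E_k,\ |\zeta|\le3.\tag{2.18}$$

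Next we bound $m(y)$. For each $w\in\mathcal X^*$ there is an $l$ such that only $w_l$ may be non-real and $\operatorname{Re}w-4e_l$ lies in the closure of $E_l$. Then $\operatorname{Re}w+h+te_l\in E_l^{(2)}$ for $|h|\le r$ and $|t|\le1$. The mean value inequality on unit discs in the $l$th coordinate gives

$$\tilde\Psi(w)\le\int_{E_l^{(2)}}\int_{\mathbb R}\mathbb 1\{|x+i\tau e_l-w|\le2\}\,|\Psi(x+i\tau e_l)|\,d\tau\,dx.$$

Where the indicator is 1, we have $4|w-y|^2\ge2|x-y|^2+2\tau^2-16$. Therefore

$$m(y)\le C\sum_l\int_{E_l^{(2)}}\int_{\mathbb R}|\Psi(x+i\tau e_l)|\,e^{-2\tau^2-2|x-y|^2}d\tau\,dx,$$

and the integral of the right-hand side over $y\in\mathbb R^n$ is at most $C\|\Psi\|$.

Now integrate (2.18) over $y\in E_k$, with $\zeta=i\tau-2$ and $|\tau|\le1$. Since $E_k+h-2e_k\supseteq E_k-e_k$ for $|h|\le r$, we get

$$\int_{E_k-e_k}|\Psi(y+i\tau e_k)|\,dy\le C\|\Psi\|\quad\text{for all }|\tau|\le1.\tag{2.19}$$

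Finally, the mean value inequality gives $|\Psi(y)|\le\int_{-1}^1\int_{-1}^1|\Psi(y+(t+i\tau)e_k)|\,dt\,d\tau$. Each line in direction $e_k$ meets $D_\epsilon\cap E_k$ in an interval of length $\epsilon$. Fubini's theorem and (2.19) yield

$$\int_{D_\epsilon\cap E_k}|\Psi|\le\epsilon\int_{-1}^1\int_{E_k-e_k}|\Psi(y+i\tau e_k)|\,dy\,d\tau\le C\epsilon\|\Psi\|.$$

Summing over $k$ completes the proof. $\square$

# 3 Post-selection inference with the lasso

## 3.1 The framework

Let $Y\sim N(\mu,\sigma^2I_n)$, where $\mu\in\mathbb R^n$ is arbitrary and $\sigma^2$ is known. Let $W=(w_1,\dots,w_p)$ be a fixed regression matrix and $\lambda>0$ a fixed tuning parameter. The lasso estimator $\hat\beta(y)$ minimizes $\frac12|y-W\beta|^2+\lambda\|\beta\|_1$, and the selected model is $\hat M(y)=\{l:\hat\beta_l(y)\ne0\}$. The minimizer is unique if $W$ has full column rank or, more generally, columns in general position (Tibshirani (2013)). It is characterized by the Karush–Kuhn–Tucker conditions

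$$W'(y-W\hat\beta)=\lambda\hat s,\qquad\|\hat s\|_\infty\le1,\qquad\hat s_l=\operatorname{sign}(\hat\beta_l)\ \text{ for }l\in\hat M.\tag{3.1}$$

For a model $M$, let $W_M$ consist of the corresponding columns and let $P_M$ be the projection onto their span. We index coordinates by the original variable labels. The coverage target for $j\in M$ is

$$\beta_j^M=\eta_{M,j}'\mu,\qquad\eta_{M,j}=W_M(W_M'W_M)^{-1}e_j.$$

By Lee et al. (2016), the event that the lasso selects $M$ with sign vector $s$ is the union of a null set and the open polyhedron $E_{M,s}$ given by

$$s_l\,e_l'(W_M'W_M)^{-1}(W_M'y-\lambda s)>0\quad\text{for all }l\in M,\tag{3.2}$$

$$\big|w_l'(I_n-P_M)y+\lambda w_l'W_M(W_M'W_M)^{-1}s\big|<\lambda\quad\text{for all }l\notin M.\tag{3.3}$$

An interval for variable $j$ is reported exactly if $j\in\hat M$, and this is the event on which we condition. In the proofs we take $\sigma=1$, which amounts to rescaling $Y$ and $\lambda$.

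## 3.2 Bounded length when the regression matrix has full column rank

**Theorem 3.1.** *Let $W$ have rank $p$. For every $\lambda>0$, every $j\in\{1,\dots,p\}$ and every $\alpha\in(0,1)$, there are Borel functions $L_j\le U_j$ such that $U_j-L_j$ is bounded and*

$$\mathbb P_\mu\big(\beta_j^{\hat M}<L_j(Y)\mid j\in\hat M\big)=\mathbb P_\mu\big(\beta_j^{\hat M}>U_j(Y)\mid j\in\hat M\big)=\frac\alpha2\quad\text{for all }\mu\in\mathbb R^n.$$

The proof uses lines in the direction of the full-model coefficient. Liu et al. (2018) use the same lines for inference on that coefficient.

*Proof.* Set $d=(W'W)^{-1}e_j$, $\eta_*=Wd$ and $M_*=\{l:d_l\ne0\}$, and note that $j\in M_*$. We have $W'\eta_*=e_j$, and therefore

$$P_M\eta_*=\eta_{M,j}\quad\text{for all }M\ni j.\tag{3.4}$$

In particular, $\eta_{M,j}=\eta_*$ whenever $M\supseteq M_*$.

We define a selection rule as follows. Let $E_1$ be the union of all $E_{M,s}$ with $M\supseteq M_*$, and let $\eta_1=\eta_*/|\eta_*|$. Every other model $M\ni j$ for which $\bigcup_sE_{M,s}$ is non-empty contributes this set, with direction $\eta_{M,j}/|\eta_{M,j}|$. Then $E$ equals $\{j\in\hat M\}$ up to a null set. We verify the two conditions of Theorem 2.6.

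By (3.1),

$$\hat\beta(z+t\eta_*)=(W'W)^{-1}W'z+td-\lambda(W'W)^{-1}\hat s.$$

The coordinates of the last term are bounded in absolute value by a constant $C$ that depends only on $W$ and $\lambda$. For $l\in M_*$, the $l$th lasso coefficient can thus vanish only for $t$ in an interval of length $2C/|d_l|$. So $\hat M(z+t\eta_*)\supseteq M_*$ except for a set of $t$ whose measure is bounded in $z$. The sets $E_1$ and $\{\hat M\supseteq M_*\}$ differ by a null set, and condition (i) follows by Fubini's theorem.

The normal vectors of the inequalities (3.3) are orthogonal to $\eta_{M,j}$. A normal vector $a$ of (3.2) lies in the span of $W_M$, so (3.4) gives $a'\eta_*=a'\eta_{M,j}$. This is condition (ii).

Theorem 2.6 yields exact confidence bounds of bounded length for $\beta_j^{\hat M}/|\eta_{\hat M,j}|$. We multiply them by $|\eta_{\hat M,j}|$ and set $L_j=U_j=0$ outside $E$. $\square$

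Summing over $j$ shows that the expected number of reported intervals that miss their target is exactly $\alpha\,\mathbb E_\mu|\hat M|$ for every $\mu$.

## 3.3 Unbounded length when there are more regressors than observations

The next result shows that Theorem 3.1 does not extend to all regression matrices with $p>n$, even if conservative intervals are allowed.

**Proposition 3.2.** *Let the columns of $W$ be in general position. Suppose that variable $j$ is selected with positive probability, and that so is some model of size $n$ that does not contain $j$. Then no interval of bounded length covers $\beta_j^{\hat M}$ with probability at least $1-\alpha$ given $j\in\hat M$ for all $\mu$.*

*Proof.* The matrix $W$ has rank $n$, so $Q=\{u:\|W'u\|_\infty\le\lambda\}$ is a polytope. Call $l$ active at $u\in Q$ if $|w_l'u|=\lambda$. Under general position, the active columns are linearly independent (Tibshirani (2013), proof of Lemma 3). Every vertex thus has exactly $n$ active indices.

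By (3.1), the lasso residual lies in $Q$, and the selected variables are active there. The assumptions imply that $j$ is active at some vertex and inactive at another. Hence there are adjacent vertices $v$ and $\tilde v$ with active sets $M_0\cup\{j\}$ and $M_0\cup\{l\}$, where $l\ne j$ and $|M_0|=n-1$. The unit vector $a=(v-\tilde v)/|v-\tilde v|$ is orthogonal to the columns in $M_0$. Set

$$y_R=v+R\sum_{m\in M_0}\operatorname{sign}(w_m'v)\,w_m.$$

Fix $h\in\mathbb R^n$. For all large $R$, the conditions (3.1) at $y_R+h$ are satisfied as follows:

- if $a'h>0$, with residual $v$ and model $M_0\cup\{j\}$;
- if $-|v-\tilde v|\le a'h\le0$, with residual $v+(a'h)a$ and model $M_0$;
- otherwise, with residual $\tilde v$ and model $M_0\cup\{l\}$.

Let $\mu=y_R-ta$. As $R\to\infty$, the distribution of $Y-y_R$ given $j\in\hat M$ converges in total variation to $\Pi_t$, the $N(-ta,I_n)$-distribution truncated to $\{a'h>0\}$. With conditional probability tending to 1, the selected model is $M_0\cup\{j\}$, and its target is $(a'v-t)/(a'w_j)$.

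Suppose that the length is at most $\ell$. Choose $\delta>\ell|a'w_j|$ and an integer $m>1/(1-\alpha)$. The interval contains at most one of the $m$ targets that belong to $t+\delta,\dots,t+m\delta$. As $t\to\infty$, the total variation distances between $\Pi_{t+\delta},\dots,\Pi_{t+m\delta}$ tend to 0, because under each of them the p.d.f. of $t\,a'h$ converges to the standard exponential p.d.f. Letting first $R\to\infty$ and then $t\to\infty$ gives $m(1-\alpha)\le1$, a contradiction. $\square$

# 4 Conclusion

For independent normal winners and for the lasso with full column rank, infinite expected length is not the price of exactness. If coverage is required only given that an interval is reported, it can be exact in both tails for every mean vector, and the length can be bounded by a constant. The selection procedure and the data-dependent target remain unchanged. This gives a precise form to the suggestion of Kivaranovic (2017) to enlarge the conditioning set: for the lasso, it suffices to condition on the selection of the variable. Propositions 2.2 and 3.2 show that the answer depends on the geometry of the selection rule.

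Our bounds on the length are not optimized and may be very large. The smallest attainable bound remains open. So do winners with general correlations, and the existence of exact intervals with finite expected length for the lasso when $p>n$.

# References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* **139**, 305–358.

Benjamini, Y., Hechtlinger, Y. and Stark, P. B. (2019). Confidence intervals for selected parameters. *arXiv:1906.00505*.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* **41**, 802–837.

Fithian, W., Sun, D. and Taylor, J. (2017). Optimal inference after model selection. *arXiv:1410.2597*.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society* **8**, 227–231.

Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. *arXiv:2509.13538*.

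Kivaranovic, D. (2017). *Conditional expected length of post-selection confidence intervals*. Master's thesis, University of Vienna.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* **116**, 845–857.

Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electronic Journal of Statistics* **18**, 1677–1701.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* **44**, 907–927.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society. Providence.

Liu, K., Markovic, J. and Tibshirani, R. (2018). More powerful post-selection inference, with application to the lasso. *arXiv:1801.09037*.

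McCloskey, A. (2024). Hybrid confidence intervals for informative uniform asymptotic inference after model selection. *Biometrika* **111**, 109–127.

Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. *arXiv:2612.41785*.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* **56**, 549–567.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press. Cambridge.

Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Annales Polonici Mathematici* **22**, 145–171.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* **46**, 679–710.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* **7**, 1456–1490.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics* **29**, 1028–1045.

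# Appendix A Abstract

Confidence intervals that are exact conditional on a selected target often have infinite expected length. We show that exactness itself is compatible with bounded length in two standard normal problems with known variances, without randomization and without changing the selection procedure or the target. For the mean of the largest of any number of independent observations, there is an equal-tailed interval of bounded length with exact unconditional coverage, and an unconditionally median-unbiased estimator with bounded mean squared error. For the lasso with a fixed tuning parameter and a regression matrix of full column rank, there is an equal-tailed interval of bounded length for a coefficient in the selected model that is exact given the selection of its variable. The proofs move coverage probability between selection events by means of complex shifts of the normal density; they establish existence and do not optimize the bound. We also exhibit a one-sided pretest after which unconditional exactness forces infinite expected length, and we show that the rank condition for the lasso cannot be dropped.
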